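# How Long Can Bits Stay Frozen? Tight Worst-Case Bounds for Bits Freezing in Smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bits freezing lowers the communication cost of federated learning by training some bits of each weight while the others stay fixed. We determine how often the frozen bits must change in the worst case, for smooth losses in high dimension.

For strongly convex losses with a large condition number $\kappa$, consider any randomized method that freezes the top binary bit in a fixed fraction of the weights. We prove that it needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ sequential settings of the frozen bits to reach a small relative error $\varepsilon$. This holds even if each setting reveals the loss on every model that the remaining bits can express. The bound matches accelerated gradient descent, so unlimited training of the remaining bits is worth only a constant number of gradient steps.

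A smaller radix removes the obstruction. In radix $\beta\in[32/17,2]$, the optimal number of settings is $\Theta(\min\{\sqrt\kappa,1/(2-\beta)\}\log(1/\varepsilon))$. Given enough low-order bits, a fixed schedule attains it at the accelerated convergence rate. For smooth non-convex losses on a box, no radix in $[4/3,2]$ improves on the rate of gradient descent.

## I. Introduction

In federated learning (FL), a server and its clients train a model by exchanging parameters over many rounds [2]. One way to shorten these messages is to freeze part of the model, because whatever has not changed need not be sent. The frozen part can be a layer [4] or a subset of the weights [5].

FedBiF, proposed by Li et al. [1], freezes bits inside each weight. It trains one bit position per round and cycles through the positions. Its convergence analysis assumes that all bits are active, and its authors leave adaptive bit selection to future work. The underlying question is how often a given bit has to be retrained.

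One might expect high-order bits to need little attention. After the top bit is fixed, each weight still has half of its range, so training takes place in a box with half the side length of the domain. If this box could be placed freely, minimizing a convex loss over it would halve the error, whatever the condition number. Classical lower bounds do not contradict this expectation. Nesterov's hard function [14], for example, is quadratic and is completely determined by its values on one such box.

We show that the expectation fails for binary weights. The deciding quantity is the *overlap* between the ranges that belong to different values of the frozen bits. In radix two there is no overlap, and training on the entire box is no more useful, up to constants, than computing one gradient. In any fixed smaller radix the ranges overlap, and logarithmically many settings of the top bit suffice.

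Our contributions are as follows. The lower bounds are worst-case statements in polynomially large dimension.

- For smooth, strongly convex losses, we prove a lower bound against all adaptive and randomized methods with unlimited local computation. It covers frozen bits and frozen weights, even if only a fixed fraction of the weights is affected.
- We give a fixed bit schedule in radix $\beta\le2$ that converges at the accelerated rate, up to a quantization floor. It matches the lower bound and shows that the dependence on $\kappa$ disappears once $2-\beta$ exceeds the order of $1/\sqrt\kappa$.
- For smooth non-convex losses on a box, we prove a tight bound for a frozen top bit. It is the same for every radix in $[4/3,2]$.

## II. Related Work

### A. Quantization

Analyses of quantized training usually bound the error floor caused by a finite grid [6], [7]. The cost studied here remains even with infinitely many low-order bits. Expansions in a non-integer radix go back to Rényi [8]. Their redundancy makes analog-to-digital conversion robust [9], and redundant digits limit carries in computer arithmetic [10]. We use the same redundancy to avoid rewriting high-order bits.

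### B. Quantization and Freezing in Federated Learning

FedPAQ [3] quantizes model updates, and Chraibi et al. [11] analyze compressed iterates. DoCoFL [12] sends corrections to an occasionally refreshed anchor model. CoCoFL [4] and federated dropout [5] train subsets of the weights, while FedBiF [1] trains subsets of the bits. To our knowledge, this literature contains no lower bound on how often the frozen part must change.

### C. Oracle Complexity

The optimal rates for gradient oracles are classical [13], [14]. Lower bounds are also known for parallel local queries [15] and for proximal access to the terms of a sum [16]. The closest model to ours is optimization over freely placed balls [17], [18]. Its complexity is governed by the ratio between the sizes of the domain and the ball. For a frozen top bit that ratio is two, so those results give no growing lower bound.

Our convex construction combines Nesterov's chain [14], a wall in the spirit of Bubeck et al. [19], and a set system with small intersections as in Nisan and Wigderson [20]. The new step is a smooth convex coupling that hides the undiscovered links on a whole cell, including an unbounded one. The non-convex construction adapts the gated chain of Carmon et al. [21].

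Our algorithm uses a standard accelerated method with feasible iterates [14], [22]. That such iterates lie in contracted copies of the domain is also the basis of [23]. Our addition is the bit schedule.

## III. Preliminaries

### A. Federated Learning

There are $N$ clients with losses $f_1,\dots,f_N$. The goal is to minimize
$$F(x)=\frac1N\sum_{i=1}^Nf_i(x)\qquad\text{over }X=[-1,1]^d .$$
The box is the bounded-weight assumption of [1], with the bound scaled to one. We write $x^*$ for a minimizer and $F^*=F(x^*)$. The *relative error* of $x$ from a starting point $x^0$ is $(F(x)-F^*)/(F(x^0)-F^*)$.

Norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $x_S$ is the restriction of $x$ to the coordinates in $S$. Table I lists the main notation.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $m$, $\beta$ | Bit width and radix |
| $\omega$ | Width of a seam |
| $p$ | Fraction of the weights subject to freezing |
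| $T$, $Q$ | Number of stages, and number of cells per stage |
| $L$, $\mu$, $\kappa$ | Smoothness, strong convexity, and $L/\mu$ |

### B. Quantization

For $\beta\in(1,2]$, an $m$-bit weight is
$$w=(\beta-1)\sum_{j=1}^m\beta^{-j}b_j,\qquad b_j\in\{-1,1\}.$$
We allow $m=\infty$. For $\beta=2$ this is the uniform quantizer of [1], up to scaling and a shift by half a step. The bits $b_j$ of all weights form *plane* $j$. Plane 1 is the top plane.

Fixing $b_1,\dots,b_j$ confines $w$ to an interval of half-length $\beta^{-j}$ around the partial sum. We call it a *level-$j$ window*. The level-0 window is $[-1,1]$. Each level-$(j-1)$ window is the union of two level-$j$ children, which share a segment of length $2\omega_j$, where
$$\omega_j=(2-\beta)\beta^{-j}.\tag{1}$$
Hence every subinterval of the parent of length at most $2\omega_j$ lies in one of its children.

## IV. Methodology

Section IV-A defines the methods covered by our lower bounds. Section IV-B presents the algorithm, and Section IV-C states the guarantees.

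### A. Bits Freezing as an Oracle

A *freezing scheme* is a family of subsets of $\mathbb R$, called *windows*. A window contains the values that a weight can take under one setting of its frozen bits. A *cell* is a product $I_1\times\dots\times I_d$ in which at least $pd$ factors are windows and the others are unrestricted.

A *$T$-stage method* works as follows. In each stage it chooses up to $Q$ cells, for example one per participating client. It then learns the losses and their derivatives at every point of these cells. More generally, it may learn anything that is the same for two losses that agree on an open set containing the cell. After $T$ stages it outputs an arbitrary point $\hat x$.

The method may be randomized and has unlimited memory and computation. In each stage it may choose anew which weights to freeze. A stage can include any number of local steps and communication rounds. It ends when some client changes its frozen bits or its set of frozen weights.

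**Definition 1.** A scheme has a *seam* of width $\omega$ at $c$, with reach $\Delta>0$, if $[c-\Delta,c+\Delta]\subseteq[-1,1]$ and every window is disjoint from at least one of the intervals
$$(c-\Delta,\;c-\omega\Delta)\qquad\text{and}\qquad(c+\omega\Delta,\;c+\Delta).$$

**Table II. Seams at $c=0$.**

| Frozen part of a weight | Width | Reach |
|---|---|---|
| The entire weight | $0$ | $1$ |
| The sign | $0$ | $1$ |
| Bit $j$ alone, radix two | $0$ | $2^{1-j}$ or less |
| The top bit, radix $\beta$ | $(2-\beta)/\beta$ | $1$ |
| The top $j$ bits, radix $\beta$ | $\beta^{-j}$ | $1$ |

The third row holds because bit $j$ takes one value on $(0,2^{1-j})$ and the other on $(-2^{1-j},0)$. The last row holds because level-$j$ windows have length $2\beta^{-j}$.

In FedBiF, the top bit is the sign, whatever the quantization step size, and clients evaluate gradients only at their quantized models. It is therefore covered by the second row. A new stage starts whenever a local step or an aggregation changes some client's sign plane.

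### B. Federated Overlapping Bits Freezing

For $x\in X$ and $s\in[0,1]$, let $H(x,s)=(1-s)x+sX$. This is a box of side $2s$ that contains $x$. Put $\theta=1/\sqrt\kappa$. The *period* $h_j$ of plane $j$ is the largest power of two not exceeding $\max\{1,\omega_j/\theta\}$.

The server stores real vectors $x_t,z_t$, starting from $x_0=z_0=x^0\in X$. The clients store an $m$-bit model. Round $t=0,1,\dots$ has four steps.

1. The server computes $y_t=(x_t+\theta z_t)/(1+\theta)$.
2. In increasing order of $j$, it sets each plane $j$ for which $h_j$ divides $t$. If $h_j>1$, it chooses the bits so that the product of the level-$j$ windows contains $H(x_t,h_j\theta)$. If $h_j=1$, it chooses them so that this product contains $y_t$. The other planes stay frozen.
3. It broadcasts the planes just set. The clients return their gradients at the resulting model $\hat y_t$, and the server averages them to obtain $g_t=\nabla F(\hat y_t)$.
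4. The server updates
$$z_{t+1}=\Pi_X\Big[(1-\theta)z_t+\theta y_t-\frac\theta\mu g_t\Big],\qquad x_{t+1}=(1-\theta)x_t+\theta z_{t+1}.$$

We call this algorithm FedOBF. It reduces how often high-order planes are written and broadcast. It does not compress the uplink.

### C. Convergence Analysis

We use the following assumptions.

**Assumption 1.** $F$ is $L$-smooth on $X$, that is, $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.

**Assumption 2.** $F$ is $\mu$-strongly convex on $X$.

**Theorem 1 (Convex, lower bound).** *Consider a scheme with a seam of width $\omega$ at $c$, and put $x^0=(c,\dots,c)$. Let $p,\delta,\rho\in(0,1]$ with $\rho\ge16\omega$. Let $L>0$ and $\mu=p\rho^2L/680$, and let $T\ge0$ and $Q\ge1$ be integers. Suppose that $d$ is at least a fixed polynomial in $T+1$, $Q$, $1/p$, $1/\delta$, $1/\rho$ and $e^{\rho T}$.*

*Then there is a distribution over losses $F$ satisfying Assumptions 1 and 2 with the following property. If all clients have the loss $F$, the output of every $T$-stage method satisfies, with probability at least $1-\delta$,*
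$$F(\hat x)-F^*\ge\frac{e^{-3\rho T}}{322}\max\big\{F(x^0)-F^*,\ \mu\|x^0-x^*\|^2\big\}.\tag{2}$$
*The distribution depends on the scheme only through the location and reach of the seam.*

For $\omega=0$ and $T\ge1$, the choice $\rho=1/T$ gives error $\Omega(pL\|x^0-x^*\|^2/T^2)$. Thus the accelerated rate for smooth convex losses also cannot be improved, for fixed $p$.

**Theorem 2 (Convex, upper bound).** *Under Assumptions 1 and 2, FedOBF is well defined for every $\beta\in(1,2]$ and $m\le\infty$. After $R$ rounds,*
$$F(x_R)-F^*\le2e^{-R/(2\sqrt\kappa)}\big(F(x^0)-F^*\big)+2\kappa Ld\,\beta^{-2m}.\tag{3}$$
*For $\varepsilon\in(0,1)$ and $R=\lceil2\sqrt\kappa\ln(4/\varepsilon)\rceil$, the top $j$ planes go through*
$$O\Big(\min\Big\{\sqrt\kappa,\ \frac{\beta^j}{2-\beta}\Big\}\log\frac4\varepsilon\Big)$$
*successive settings, simultaneously for all $j$.*

Without convexity, we measure stationarity by the gradient mapping $\mathcal G(x)=L\,(x-\Pi_X[x-\nabla F(x)/L])$.

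**Theorem 3 (Non-convex).** *Freeze the top bit in radix $\beta\in[4/3,2]$, and restrict cells and outputs to $X$. Let $p,\delta\in(0,1]$, and suppose that $d$ is at least a fixed polynomial in $T+1$, $Q$, $1/p$ and $1/\delta$. There is a distribution over non-constant losses satisfying Assumption 1, shared by all clients, such that every $T$-stage method has, with probability at least $1-\delta$,*
$$\|\mathcal G(\hat x)\|^2\ge c_p\,\frac{L\,(F(0)-F^*)}{T+1}.$$
*Here $c_p>0$ depends only on $p$.*

Projected gradient descent decreases $F$ by at least $\|\mathcal G\|^2/(2L)$ per step. With $m=\infty$ and one stage per gradient, it therefore attains $2L(F(0)-F^*)/T$. So Theorem 3 is tight for fixed $p$. The proofs are given in the Appendix.

## V. Comparison of Freezing Schemes

Let $T^*$ be the least number of stages with which some method reaches relative error $\varepsilon$ from $x^0=0$, with probability at least $2/3$, on every loss satisfying Assumptions 1 and 2. We take $m=\infty$ here, so that there is no quantization floor.

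**Corollary 1.** *Fix $p\in(0,1]$. Let $\kappa\ge680/p$ and $\varepsilon\le10^{-3}$, and let $d$ be at least a suitable polynomial in $\kappa$, $1/\varepsilon$ and $Q$. Then $T^*$ is as in Table III. The constants may depend on $p$, and in the last row also on $\beta$.*

**Table III. The optimal number of stages.**

| Frozen part of a weight | $T^*$ |
|---|---|
| The entire weight, or any fixed bit in radix two | $\Theta(\sqrt\kappa\log\frac1\varepsilon)$ |
| The top bit, radix $\beta\in[32/17,2]$ | $\Theta(\min\{\sqrt\kappa,\frac1{2-\beta}\}\log\frac1\varepsilon)$ |
| The top $j$ bits, fixed radix $\beta<2$, with $\beta^j\ge16$ | $\Theta(\min\{\sqrt\kappa,\beta^j\}\log\frac1\varepsilon)$ |

*Proof.* In each row, Table II gives a seam of width $\omega\le1/16$. Apply Theorem 1 with $\delta=1/2$ and $\rho=\max\{16\omega,\sqrt{680/(p\kappa)}\}$. The resulting losses have condition number at most $\kappa$. By (2), a method fails with probability at least $1/2$ whenever
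$$T<\frac1{3\rho}\ln\frac1{322\varepsilon}.\tag{4}$$
Theorem 2 gives the upper bounds, with one stage per round in the first row. ∎

Thus freezing one binary bit in one percent of the weights has, up to a constant, the same worst-case cost as freezing the whole model during each stage. The next result shows that a single loss can be hard for many planes at once.

**Corollary 2.** *Use radix two with a fixed range. Let $J\le m$, $\kappa\ge680$ and $\varepsilon\le10^{-3}$, and let $d$ be at least a suitable polynomial in $J$, $\kappa$, $1/\varepsilon$ and $Q$. Consider methods with at most $Q$ clients that evaluate their losses only at their stored models. There is a distribution over losses satisfying Assumptions 1 and 2 on which every such method, with probability at least $2/3$, either has relative error above $\varepsilon$ from $x^0=0$ or makes at least*
$$\frac{\sqrt\kappa}{79}\ln\frac1{322\varepsilon}-1$$
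*sequential changes to each of the top $J$ planes.*

*Proof.* These planes share a seam of width zero at $0$ with reach $2^{1-J}$. Take $p=1$, $\delta=1/(3J)$ and $\rho=\sqrt{680/\kappa}$, and let $T$ be the largest integer satisfying (4). Theorem 1 gives the same distribution for all $J$ schemes. For each plane, apply the theorem to the method truncated after $T$ stages of that plane. A union bound finishes the proof. ∎

On these losses, a method that changes only one plane per step is asymptotically slower than accelerated gradient descent by a factor of order $J$. No adaptive bit selection rule avoids this.

## VI. Conclusion and Future Work

For smooth, strongly convex losses in high dimension, and for the schemes in Table III, overlap determines how long frozen bits can stay unchanged. Binary weights have no overlap, and unlimited training of the other bits cannot compensate for this in the worst case. In a smaller radix, a fixed schedule updates the high-order planes at their optimal frequencies.

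These results count sequential settings of the frozen bits. They do not contradict the empirical performance of FedBiF, and we report no experiments. Open questions include the exact dependence on $p$, the complexity for non-smooth losses, and the effect of randomly shifting the quantization grid.

## Appendix A. Proof of Theorem 1

We work in the coordinates $2(x-x^0)/\Delta$, where $\Delta$ is the reach, and again call them $x$. Every window now misses $(2\omega,2)$ or $(-2,-2\omega)$.

The *pattern* of a cell is the following vector $\sigma\in\{-1,0,1\}^d$. Put $\sigma_i=0$ if coordinate $i$ is unrestricted. Put $\sigma_i=-1$ if its window misses $(2\omega,2)$, and $\sigma_i=1$ otherwise. More generally, we call any such vector with at least $pd$ nonzero entries a pattern.

Let $v\in\{-1,0,1\}^d$ have $n$ nonzero entries, and let $\sigma$ have $qd$ nonzero entries. A *conflict* is a coordinate with $\sigma_iv_i=-1$. We say that $\sigma$ *blocks* $v$ if there are at least $qn/4$ conflicts. At a conflict, every point $x$ of the cell satisfies
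$$v_ix_i\notin(2\omega,2).\tag{5}$$

### 1. A sparse code

Put
$$k=T+\lceil1/\rho\rceil,\qquad\gamma=\frac{\delta}{2k(TQ+1)}.$$
Let $n_k$ be the least integer exceeding both $88k/(p\rho)$ and $32/(p\gamma)$. For $t<k$, let $n_t=\lceil(1+\rho)^2n_{t+1}\rceil$. Since $\rho n_k\ge1$,
$$(1+\rho)^2\le n_t/n_{t+1}\le(1+\rho)^3,\qquad n_1\le e^{3\rho T+3}n_k.\tag{6}$$
We assume $d\ge8k^2n_1^6$, which is a polynomial bound of the stated form.

For each $t\le k$, let $V_t$ be a list of $d$ independent vectors, each uniform among the vectors in $\{-1,0,1\}^d$ with $n_t$ nonzero entries. The lists are independent, and together they form the code $V$. Choose one vector $v_t$ from each list, independently and uniformly, and let $S_t$ be its support.

**Lemma 1.** *With probability at least $1/2$, the following statements all hold.*

*(a) Every pattern blocks all but at most $\gamma d$ vectors of each list.*

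*(b) Any two vectors of the code share at most two support coordinates.*

*(c) The sets $S_1,\dots,S_k$ are disjoint.*

*Proof.* Fix a pattern. For a uniform vector with $n$ nonzero entries, the expected number of conflicts is $qn/2\ge pn/2$. The multiplicative Chernoff bound also holds for sampling without replacement [24], and gives
$$\Pr[\sigma\text{ does not block }v]\le e^{-pn/16}.\tag{7}$$
Take a union bound over lists, patterns and subsets of a list. The probability that (a) fails is at most
$$k\,3^d2^de^{-\gamma dpn_k/16}\le k(6/e^2)^d\le1/8 .$$

Two given supports share three coordinates with probability at most $n_1^6/d^3$. So (b) fails with probability at most $k^2n_1^6/d\le1/8$. Finally, the vectors $v_t$ are independent with uniform supports, so (c) fails with probability at most $k^2n_1^2/d\le1/8$. ∎

Call this event $E$. The hard distribution is conditioned on $E$. Define the compact convex set
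$$K=\Big\{\sum_{v\in V}\lambda_vv:\ \lambda_v\ge0,\ \sum_v\lambda_v\le k\Big\}\cap[-1,1]^d .$$
It depends on the code but not on the selected vectors. It contains $0$ and, on $E$, the point $x^*=\sum_tv_t$.

The next lemma says that a point of a cell can correlate with a blocked vector only by moving away from $K$.

**Lemma 2.** *Assume (b). Let $v\in V$ have support $S$ of size $n$. For $x\in\mathbb R^d$ and any $w\in K$, put $e=x-w$. Then*
$$\frac{\langle v,x\rangle}n\ge-\frac{2k}n-\frac{\|e_S\|}{\sqrt n}.\tag{8}$$
*If $x$ lies in a cell whose pattern blocks $v$, then also*
$$\frac{\langle v,x\rangle}n\le2\omega+\frac{10k}{pn}+\frac{3\|e_S\|}{\sqrt{pn}}.\tag{9}$$

*Proof.* Write $w=\lambda v+y$, where $\lambda\ge0$ and $y$ is the contribution of the other code vectors. By (b), $\sum_{i\in S}|y_i|\le2k$. Hence
$$\Big|\frac{\langle v,x\rangle}n-\lambda\Big|\le\frac{2k}n+\frac{\|e_S\|}{\sqrt n},\tag{10}$$
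which gives (8).

At each conflict $i$ we have $v_iw_i\le2\omega+|e_i|$. This is immediate if $v_ix_i\le2\omega$. Otherwise (5) gives $v_ix_i\ge2$, and then $|e_i|\ge1\ge v_iw_i$. Therefore $\lambda\le2\omega+|e_i|+|y_i|$ at every conflict. There are at least $pn/4$ conflicts, and averaging over them gives
$$\lambda\le2\omega+\frac{2\|e_S\|}{\sqrt{pn}}+\frac{8k}{pn}.$$
Together with (10), this proves (9). ∎

### 2. A smooth mask

For $a\in\mathbb R$ and $b\ge0$, define
$$\varphi(a,b)=\max_{s,r\ge0}\big(sa+rb-s^2-sr-r^2\big).$$
Write $a_+=\max\{a,0\}$.

**Lemma 3.** *The function $(a,e)\mapsto\varphi(a,\|e\|)$ is convex and 1-smooth. We have $\varphi(a,b)\ge a_+^2/4$, with equality for $b=0$. If $2a\le b$, then $\varphi(a,b)=b^2/4$.*

*Proof.* The function is the convex conjugate of
$$(s,h)\mapsto\tfrac12(s+\|h\|)^2+\tfrac12s^2+\tfrac12\|h\|^2,\qquad s\ge0,$$
which is 1-strongly convex. This gives the first claim. Taking $r=0$ gives the inequality, and $r=0$ is optimal when $b=0$. If $2a\le b$, the point $(s,r)=(0,b/2)$ satisfies the optimality conditions of the concave maximization. ∎

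### 3. The loss

Put $\mu_0=\rho^2/8$ and $\tau_{k+1}=0$, and define $\tau_t=\mu_0n_t+(1+\rho)\tau_{t+1}$. By (6),
$$\mu_0\sum_{u\ge t}n_u\le\tau_t\le\mu_0n_t\sum_{j\ge0}(1+\rho)^{-j}\le\frac{2\mu_0n_t}\rho=\frac{\rho n_t}4.\tag{11}$$
For $t<k$, put $\eta_t=\rho-2\tau_{t+1}/n_{t+1}$. Then $\eta_t\ge\rho/2$.

Let $\ell_t(x)=\langle v_t,x\rangle/n_t$ and $U_t=S_t\cup S_{t+1}$. Define
$$a_t(x)=\sqrt{n_{t+1}}\,\big((1+\rho)\ell_t(x)-\ell_{t+1}(x)-\eta_t\big),\qquad B_t(e)=\sqrt{40/p}\;\|e_{U_t}\|.$$
For $1\le t\le k$, let
$$G_t(x,e)=\frac{20}p\|e\|^2+\sum_{u<t}\Big[\varphi\big(a_u(x),B_u(e)\big)-\frac{B_u(e)^2}4\Big],$$
$$g_t(x)=\frac{\mu_0}2\|x\|^2-\tau_1\ell_1(x)+\min_{w\in K}G_t(x,x-w).$$
The loss is $g=g_k$. Note that $g_t$ depends only on the code and on $v_1,\dots,v_t$.

**Lemma 4.** *On $E$, the function $g$ is $\mu_0$-strongly convex and $(85/p)$-smooth on $\mathbb R^d$. Its minimizer is $x^*=\sum_tv_t$, and*
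$$\max\{g(0)-g(x^*),\ \mu_0\|x^*\|^2\}\le\tau_1.\tag{12}$$

*Proof.* Every coordinate belongs to at most two sets $U_t$. Hence
$$\frac{20}p\|e\|^2-\sum_{t<k}\frac{B_t(e)^2}4$$
is a nonnegative diagonal quadratic form. By Lemma 3, $G_k$ is jointly convex. Partial minimization over $K$ preserves convexity, so $g$ is $\mu_0$-strongly convex.

For smoothness, fix $w$. The vector $\nabla a_t$ is supported on $U_t$, and $\|\nabla a_t\|^2\le2$ by (6). By Lemma 3, the first-order Taylor remainder of $x\mapsto G_k(x,x-w)$ for an increment $h$ is at most
$$\frac{20}p\|h\|^2+\sum_{t<k}\Big(1+\frac{20}p-\frac{10}p\Big)\|h_{U_t}\|^2\le\frac12\Big(4+\frac{80}p\Big)\|h\|^2.$$
Using a minimizing $w$ at each point shows that $g$ has a touching quadratic upper bound of curvature at most $85/p$ everywhere. A convex function with this property is $(85/p)$-smooth.

By Lemma 3, $g$ is bounded below by the convex function
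$$\underline g(x)=\frac{\mu_0}2\|x\|^2-\tau_1\ell_1(x)+\frac14\sum_{t<k}a_t(x)_+^2,$$
and the two functions agree on $K$. At $x^*\in K$ we have $\ell_t=1$ and $a_t=2\tau_{t+1}/\sqrt{n_{t+1}}$. Therefore
$$\nabla\underline g(x^*)=\sum_{t=1}^k\frac{v_t}{n_t}\big(\mu_0n_t-\tau_t+(1+\rho)\tau_{t+1}\big)=0.$$
So $x^*$ minimizes both $\underline g$ and $g$. Finally, $g(0)=0$ and $g(x^*)\ge-\tau_1$. Together with (11), this gives (12). ∎

**Lemma 5.** *On $E$, suppose that the pattern of a cell blocks $v_t,\dots,v_{k-1}$. Then $g=g_t$ on an open set containing the cell.*

*Proof.* Let $x$ lie in the cell, let $w\in K$ and $e=x-w$, and let $t\le u<k$. Apply (9) to $v_u$ and (8) to $v_{u+1}$. In the resulting bound on $a_u(x)/\sqrt{n_{u+1}}$, the terms not involving $e$ sum to at most
$$4\omega+\frac{22k}{pn_k}-\frac\rho2<0.$$
Also $(1+\rho)\sqrt{n_{u+1}/n_u}\le1$. Hence
$$a_u(x)<\frac{3\|e_{S_u}\|}{\sqrt p}+\|e_{S_{u+1}}\|\le\sqrt{10/p}\;\|e_{U_u}\|=\frac{B_u(e)}2.$$
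Since $K$ is compact, the set of points $x$ satisfying $2a_u(x)<B_u(x-w)$ for all $w\in K$ and all $t\le u<k$ is open. On this set, Lemma 3 shows that the terms of $G_k$ with $u\ge t$ vanish for every $w$. ∎

### 4. One link per stage

We first work without conditioning on $E$. Consider a simulated run in which the cells of stage $t$ are answered according to $g_t$. If the answers become inconsistent, the method continues with arbitrary valid choices.

Given the code and the method's random choices, the cells of stage $t$ depend only on $v_1,\dots,v_{t-1}$. The output $\hat x$ depends only on $v_1,\dots,v_T$. Let $\hat\sigma\in\{-1,1\}^d$ be its sign vector, with ties broken arbitrarily.

Call the simulated run *good* if both of the following hold:

- For every $t\le T$, the pattern of each cell of stage $t$ blocks $v_t,\dots,v_k$.
- The pattern $\hat\sigma$ blocks $v_{T+1},\dots,v_k$.

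Given a code satisfying (a), each of these at most $k(TQ+1)$ requirements fails with probability at most $\gamma$. Since $E$ implies (a) and $\Pr[E]\ge1/2$,
$$\Pr[\text{the run is not good}\mid E]\le2k(TQ+1)\gamma=\delta.$$

If $E$ holds and the run is good, Lemma 5 and induction show that it coincides with the real run on $g$. For each $u>T$, at least $n_u/4$ coordinates $i\in S_u$ satisfy $|\hat x_i-x_i^*|\ge1$. Strong convexity, (6) and (11) now give
$$g(\hat x)-g(x^*)\ge\frac{\mu_0}8\sum_{u>T}n_u\ge\frac{\mu_0n_1}{8\rho}e^{-3\rho T-3}\ge\frac{\tau_1}{322}e^{-3\rho T}.$$

Return to the original coordinates and put
$$F(x)=\frac{pL}{85}\cdot\frac{\Delta^2}4\;g\Big(\frac{2(x-x^0)}\Delta\Big).$$
This loss is $L$-smooth and $(p\rho^2L/680)$-strongly convex, and its minimizer lies in $X$. The last inequality and (12) yield (2). ∎

## Appendix B. Proof of Theorem 2

**The schedule is feasible.** The boxes $H(x,s)$ increase with $s$. If $x'\in H(x,s)$ and $s+s'\le1$, then
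$$H(x',s')\subseteq H(x,s+s'-ss')\subseteq H(x,s+s').\tag{13}$$
Both $y_t$ and $x_{t+1}$ lie in $H(x_t,\theta)$. Also $h_j$ divides $h_{j-1}$, so setting a plane always sets all lower-order planes too.

We argue by induction on the round and the plane. Suppose that plane $j$ is set in round $t$ and that $h_j>1$. For $j=1$, the product of the parent windows is $X$. For $j>1$, let $t'\le t$ be the last round in which plane $j-1$ was set. Then $t-t'+h_j\le h_{j-1}$, and (13) gives
$$H(x_t,h_j\theta)\subseteq H(x_{t'},h_{j-1}\theta).$$
In both cases the required box lies in the product of the parent windows. Its side is $2h_j\theta\le2\omega_j$, so by the property following (1), a suitable child exists in every coordinate. By (13), the box contains all points $y$ computed before the plane is set again.

If $h_j=1$, each parent window contains the corresponding coordinate of $y_t$, and so does one of its children. Consequently $\|\hat y_t-y_t\|_\infty\le\beta^{-m}$ in every round.

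The top $j$ planes go through at most $\lceil R/h_j\rceil$ settings. Since $h_j>\frac12\max\{1,\omega_j\sqrt\kappa\}$, this gives the stated count.

**Convergence.** We use the standard potential
$$\Phi_t=F(x_t)-F^*+\frac\mu2\|z_t-x^*\|^2.$$
Put $w=(1-\theta)z_t+\theta y_t$ and $\xi=\nabla F(y_t)-g_t$, so that $\|\xi\|\le L\sqrt d\,\beta^{-m}$. Let $\Lambda$ be the tangent plane of $F$ at $y_t$.

The updates give $x_{t+1}-y_t=\theta(z_{t+1}-w)$. Smoothness and $L\theta^2=\mu$ imply
$$F(x_{t+1})\le(1-\theta)\Lambda(x_t)+\theta\Lambda(z_{t+1})+\frac\mu2\|z_{t+1}-w\|^2.$$
The point $z_{t+1}$ minimizes $\theta\langle g_t,z\rangle+\frac\mu2\|z-w\|^2$ over $X$. Hence
$$\theta\Lambda(z_{t+1})+\frac\mu2\|z_{t+1}-w\|^2+\frac\mu2\|z_{t+1}-x^*\|^2\le\theta\Lambda(x^*)+\frac\mu2\|x^*-w\|^2+\theta\langle\xi,z_{t+1}-x^*\rangle.$$
Convexity and strong convexity give
$$\Lambda(x_t)\le F(x_t),\qquad\Lambda(x^*)+\frac\mu2\|x^*-y_t\|^2\le F^*,$$
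$$\|x^*-w\|^2\le(1-\theta)\|x^*-z_t\|^2+\theta\|x^*-y_t\|^2.$$
Combining these inequalities and applying Young's inequality,
$$\Phi_{t+1}\le(1-\theta)\Phi_t+\theta\|\xi\|\,\|z_{t+1}-x^*\|\le(1-\theta)\Phi_t+\frac\theta2\Phi_{t+1}+\frac{\theta\|\xi\|^2}\mu.$$

With $D=2\kappa Ld\,\beta^{-2m}$, this implies
$$(1-\theta/2)(\Phi_{t+1}-D)\le(1-\theta)(\Phi_t-D).$$
Since $(1-\theta)/(1-\theta/2)\le e^{-\theta/2}$, we obtain $\Phi_R\le e^{-\theta R/2}\Phi_0+D$. Strong convexity gives $\Phi_0\le2(F(x^0)-F^*)$, and (3) follows. ∎

## Appendix C. Proof of Theorem 3

Each window lies in $[-1,1/2]$ or $[-1/2,1]$. Give it the pattern entry $-1$ in the first case and $1$ in the second. At a conflict with $v$, every point $x$ of the cell has $v_ix_i\le1/2$.

Put $k=T+1$, and let $n$ be the least integer with $2k(TQ+1)e^{-pn/16}\le\delta$. Assume $d\ge2k^2n^2$. Draw independent uniform vectors $v_1,\dots,v_k\in\{-1,0,1\}^d$ with $n$ nonzero entries. Condition on their supports $S_t$ being disjoint, which has probability at least $1/2$.

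Let $\ell_t(x)=\langle v_t,x\rangle/n$ and $\ell_0=1$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1-p/10]$ and $1$ on $[1-p/20,\infty)$. Define
$$g_t(x)=-n\sum_{u=1}^t\chi(\ell_{u-1}(x))\,(1+\ell_u(x)),\qquad g=g_k.$$
As a function of $(\ell_1,\dots,\ell_k)\in[-1,1]^k$, the function $g/n$ has a tridiagonal Hessian whose entries are bounded in terms of $p$. The vectors $v_t/\sqrt n$ are orthonormal. Hence $g$ is $L_p$-smooth on $X$ for some $L_p\ge1$ depending only on $p$. Also $0<g(0)-\min_Xg\le2nk$.

If the pattern of a cell blocks $v_u$, then $\ell_u\le1-p/8$ throughout the cell. So if it blocks $v_t,\dots,v_{k-1}$, we have $g=g_t$ on a neighborhood of the cell.

Apply the simulation argument of Appendix A.4, with (7) in place of Lemma 1(a). With probability at least $1-\delta$, the sign vector of the output blocks $v_k$. Then $\ell_k(\hat x)\le3/4$.

Let $t$ be the first index with $\ell_t(\hat x)<1-p/20$, so that $\chi(\ell_{t-1}(\hat x))=1$. Since $\chi'\ge0$ and $1+\ell_u\ge0$ on $X$, the restriction of $\nabla g(\hat x)$ to $S_t$ equals that of $-\lambda v_t$ for some $\lambda\ge1$. For $i\in S_t$, the gradient mapping of $g$ with parameter $L_p$ therefore satisfies
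$$|\mathcal G_i(\hat x)|=\min\{\lambda,\ L_p(1-v_{t,i}\hat x_i)\}\ge\frac{1-v_{t,i}\hat x_i}2.$$
By the Cauchy–Schwarz inequality,
$$\|\mathcal G(\hat x)\|^2\ge\frac n4\big(1-\ell_t(\hat x)\big)^2\ge\frac{p^2n}{1600}\ge\frac{p^2}{3200\,k}\big(g(0)-\min_Xg\big).$$
Taking $F=(L/L_p)\,g$ proves the theorem with $c_p=p^2/(3200L_p)$. ∎
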